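# Amplifying δ in Differential Privacy: Tight Sample Bounds via Trimming and Expanders

Claude

*Autonomous unpublished manuscript*

## Abstract

For most statistical problems, the known sample complexity under $(\varepsilon,\delta)$-differential privacy grows at most logarithmically in $1/\delta$. We show that this is not a general law. For every $\varepsilon\le 1$ there are tasks for which replacing a negligible $\delta$ by $\delta^2$ multiplies the sample complexity by $\Omega(1/\varepsilon)$, a blow-up that can be nearly quadratic. More generally, we determine the worst-case cost of passing from $(\varepsilon,\delta)$ to any stronger guarantee $(\varepsilon',\delta')$. It is the smaller of two quantities: the cost $\max\{\varepsilon/\varepsilon',\delta/\delta'\}$ of subsampling, and the cost $\log(1/\delta')/(\varepsilon'\log(1/\delta))$ of a trimmed form of subsampling. Our bounds match up to a constant when $\delta'\le\delta^2$ or $\delta'\ge\delta\varepsilon'/\varepsilon$. In between, they match up to a factor that is subpolynomial in $1/\varepsilon$ whenever $\log(1/\delta)$ is. The proofs rely on a simultaneous form of group privacy and on a decoder for expander-based storage that is Lipschitz in total variation.

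## 1 Introduction

The two parameters of differential privacy are usually priced very differently. Halving $\varepsilon$ may double the number of samples an analysis needs. The parameter $\delta$ typically enters only through $\log(1/\delta)$, as in stability-based learners (Beimel et al., 2013), or through $\sqrt{\log(1/\delta)}$, as in the release of marginals (Steinke and Ullman, 2016). It is natural to expect that any private learner can have its $\delta$ made much smaller at little cost.

Two general methods for strengthening a privacy guarantee are known. Running a mechanism on a random subsample (Kasiviswanathan et al., 2011; Balle et al., 2018) divides both parameters by about $k$ at the price of $k$ times more data. This is an expensive way to reduce $\delta$, and Bun et al. (2020) asked for an explicit procedure that amplifies $\delta$ in private PAC learning. Bun et al. (2023) gave one for all statistical tasks with finite output space, by passing through replicability. Starting from $n$ samples, a small constant $\varepsilon$ and an inverse polynomial $\delta$, it reaches $(\varepsilon',\delta')$ with $\tilde O(n^2\log(1/\delta')/\varepsilon')$ samples.

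These results leave the true cost of amplification open. The second bound is quadratic in $n$. It also pays the full factor $1/\varepsilon'$ even when the original mechanism already has $\varepsilon=\varepsilon'$, and one might suspect that both losses are artifacts. We show that the first can be removed and that the second cannot. In the worst case, a mechanism with a tiny $\varepsilon$ is no better a starting point for squaring $\delta$ than a mechanism with $\varepsilon=1$.

We also identify how this jump takes place. As $\delta$ decreases by a factor of up to $1/\varepsilon$, the sample complexity of a task can grow almost linearly in $1/\delta$, even though $\delta$ is far below $1/n$. In this range no method is substantially better than subsampling.

## 2 Problem Statement and Overview

Record spaces $X$ and output spaces $Y$ are countable, and logarithms are natural. Two datasets in $X^n$ are *neighbours*, written $S\simeq S'$, if they differ in one position. A mechanism $A$ is *$(\varepsilon,\delta)$-DP* if $\Pr[A(S)\in E]\le e^\varepsilon\Pr[A(S')\in E]+\delta$ for all $S\simeq S'$ and $E\subseteq Y$. Equivalently, $D_{e^\varepsilon}(A(S)\|A(S'))\le\delta$, where
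$$D_{e^\varepsilon}(\nu\|\nu')=\sum_y[\nu(y)-e^\varepsilon\nu'(y)]_+ .$$
This divergence is jointly convex, and $D_1$ is the total variation distance $\mathsf{TV}$.

**Problem Statement.** A *statistical task* is a family of distributions $D$ on $X$ together with a set of valid outputs for each $D$. A mechanism on $X^n$ solves the task with probability $\beta$ if, for every $D$ in the family, its output on $S\sim D^n$ is valid with probability at least $\beta$.

Let $N^*=N^*(n,\varepsilon,\delta,\varepsilon',\delta')$ be the least $N$ with the following property. Every task solved with probability $0.9$ by an $(\varepsilon,\delta)$-DP mechanism on $n$ samples is solved with probability $2/3$ by some $(\varepsilon',\delta')$-DP mechanism on $N$ samples. The second mechanism is arbitrary, so lower bounds on $N^*$ are not restricted to black-box reductions.

Write $L=\log(1/\delta)$ and $L'=\log(1/\delta')$. We study $N^*$ in the range
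$$0<\varepsilon'\le\varepsilon\le1,\qquad 0<\delta'\le\delta\le(\varepsilon'/n)^2,\qquad n\ge CL/\varepsilon, \tag{1}$$
where $C$ is a sufficiently large universal constant. Up to constants, the last condition is the sample size needed to release a value from an infinite domain when all records hold that value.

**Our Contribution.** Define
$$K=\min\left\{\max\left\{\frac{\varepsilon}{\varepsilon'},\frac{\delta}{\delta'}\right\},\ \frac{L'}{\varepsilon' L}\right\},\qquad \Lambda=L\exp\sqrt{\log(1/\varepsilon)\log L}.$$

**Theorem 1.** *There is a universal constant $C$ such that the following hold under (1).*

*(a) $N^*\le CnK$.*

*(b) If $\delta'\le\delta^2$ or $\delta'\ge\delta\varepsilon'/\varepsilon$, then $N^*\ge nK/C$.*

*(c) If $n\ge\Lambda^C/\varepsilon$, then $N^*\ge nK/\Lambda^C$ for every $\delta'$.*

| Target | Order of $N^*/n$ | Tight up to | Results |
|---|---|---|---|
| $\delta'\ge\delta\varepsilon'/\varepsilon$ | $\varepsilon/\varepsilon'$ | constant | 2, 8 |
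| $\delta^2<\delta'<\delta\varepsilon'/\varepsilon$ | $\min\{\delta/\delta',\,1/\varepsilon'\}$ | $\Lambda^{O(1)}$ | 2, 7, 10 |
| $\delta'\le\delta^2$ | $L'/(\varepsilon'L)$ | constant | 7, 9 |

*Table 1: Worst-case sample overhead. The last row does not depend on $\varepsilon$.*

Two examples with $\varepsilon'=\varepsilon$ illustrate the theorem. If $\delta=n^{-10}$ and $\varepsilon=CL/n$, then reaching $\delta'=n^{-20}$ takes $\Theta(n^2/\log n)$ samples in the worst case. If $\delta=e^{-\log^2n}$ and $\varepsilon=n^{-1/2}$, then dividing $\delta$ by $k\le\sqrt n$ takes $kn^{1-o(1)}$ samples.

The lower bounds use tasks with about $1/\delta$ hidden labels. Each label is known to few records, and any one label is a valid answer. A mechanism can spend $\varepsilon$ on checking that the dataset is globally consistent and then release a random label. A single record rarely affects the chosen label, and $\delta$ pays for the cases where it does. Once $\delta'$ is well below the probability of an individual label, each label must be protected separately, which requires about $L'/\varepsilon'$ records that know it.

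The upper bound starts from Poisson subsampling. It lowers the probability of each output until no small set of records is essential for producing that output.

## 3 Tools: Subsampling, Label Tasks and Stable Decoding

This section collects the tools used later. Proofs of all new statements are in the appendix.

**Subsampling and Group Privacy.** We use the following known bound.

**Theorem 2** (Balle et al., 2018, Theorem 9). *Let $A$ be $(\varepsilon,\delta)$-DP on $n$ records. Running $A$ on $n$ records drawn without replacement from $N$ records is $\left(\log(1+\frac nN(e^\varepsilon-1)),\frac nN\delta\right)$-DP.*

We also use group privacy, which follows by iterating the definition. If $B$ is $(\varepsilon',\delta')$-DP and $S,S'$ differ in at most $r$ positions, then
$$\Pr[B(S)\in E]\le e^{\varepsilon'r}\Pr[B(S')\in E]+\delta'\,\frac{e^{\varepsilon'r}-1}{\varepsilon'} . \tag{2}$$

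**Simultaneous Group Privacy.** In (2), the exceptional outputs may be different for different groups. After subsampling, a single error term covers all groups at once.

Fix an $(\varepsilon,\delta)$-DP mechanism $A$ on $X^n$, an integer $N\ge4n$, and $\gamma=2n/N$. For $S\in X^N$ and $I\subseteq[N]$, define a distribution $\nu_I(\cdot|S)$ as follows. Take the records indexed by $I$, and pad them to length $n$ with a fixed record if $|I|<n$. Then draw $n$ of them in random order without replacement and run $A$. Let $\omega(I)=\gamma^{|I|}(1-\gamma)^{N-|I|}$, and for $R\subseteq[N]$ let
$$f_R(y|S)=\sum_{I:\,I\cap R=\emptyset}\omega(I)\,\nu_I(y|S).$$
This is the probability that a Poisson subsample avoids $R$ and the output is $y$.

**Lemma 3.** *Let $\lambda=e^\varepsilon\gamma/(1-\gamma)$. For every $S$ there is a function $\xi\ge0$ with $\sum_y\xi(y)\le2n\delta$ such that, for all $y$ and all $R$,*
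$$f_R(y|S)\ge e^{-\lambda|R|}f_\emptyset(y|S)-\xi(y).$$

**Local Stability.** A mechanism that is stable near typical datasets can be made private everywhere. The next lemma is a form of the propose-test-release method of Dwork and Lei (2009). Distances are Hamming distances, and throughout the paper
$$t=\lceil 4L/\varepsilon\rceil .$$

**Lemma 4.** *Let $\varepsilon\le1$, $\delta\le1/e$, and let $\mathcal G\subseteq X^n$ be nonempty. Suppose $\mathsf{TV}(A_0(S),A_0(S'))\le\delta/2$ whenever $S\simeq S'$ and $\mathrm{dist}(S,\mathcal G)<t$. Then there is an $(\varepsilon,\delta)$-DP mechanism $A$ with $\mathsf{TV}(A(S),A_0(S))\le\delta$ for all $S\in\mathcal G$.*

**Label Tasks.** Fix a set $[m]$ of *types* and public multisets $V_1,\dots,V_H$, each consisting of $d$ types. A hidden *labelling* $\ell\in\mathbb N^H$ defines a distribution $D_\ell$ on records
$$\big(v,\ (\ell_h)_{h:\,v\in V_h}\big),\qquad v\text{ uniform in }[m].$$
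The valid outputs are the pairs $(h,\ell_h)$ with $h\in[H]$. The record space contains the records of all labellings, so privacy is required on inconsistent datasets too.

A packing argument, in the style of Hardt and Talwar (2010), gives a lower bound for every such task.

**Lemma 5.** *Suppose $d\ge\log_2(10H)$ and $\varepsilon'\le 1$. If an $(\varepsilon',\delta')$-DP mechanism solves the label task with probability $2/3$ from $N$ samples, then*
$$\max\{N,m\}\ge\frac{m}{6d\varepsilon'}\log\left(1+\frac{\varepsilon'}{2H\delta'}\right).$$

The proof only uses labels of size $O(H+1/\delta')$. Our lower bounds on $N^*$ therefore hold for finite record and output spaces as well.

Our mechanisms read a dataset through its *table* $U$. The entry $U_v$ is the label vector of the first record of type $v$, and is blank if there is no such record. Changing one record changes at most two entries. The table of a labelling is the one in which every entry is present and correct.

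**Stable Decoding.** The simplest decoder picks $h$ at random and takes a majority vote over $V_h$. If the sets $V_h$ expand, then $s$ corrupted entries can spoil only a few votes. Majority voting over expanding sets goes back to Upfal and Wigderson (1987). However, about $s/d$ votes can all hinge on one entry, and this is too many for Theorem 1(c). The next lemma limits the influence of every entry.

**Lemma 6.** *Let $H,a,s,k$ be positive integers with $a\ge4\log(H+1)$. Put $\Delta=40a\lceil s^{1/k}\rceil$ and $d=a\Delta$, and let $m\ge e^2sd\Delta$. There are $d$-element sets $V_1,\dots,V_H\subseteq[m]$ and a randomized map $\mathrm{Dec}$ on tables with the following properties.*

*(i) On the table of a labelling, $\mathrm{Dec}$ always returns a valid output.*

*(ii) Suppose $U$ and $U'$ differ only in entry $i$, and agree with the table of some labelling outside a set $T\ni i$ of size at most $s$. Then*
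$$\mathsf{TV}(\mathrm{Dec}(U),\mathrm{Dec}(U'))\le 24(6a)^k/H .$$

The decoder gradually stops trusting any type that takes part in many doubtful votes. This can make further votes doubtful, so the decoder is defined by a fixed point. Similar iterations appear in expander codes (Sipser and Spielman, 1996) and in closure operations on expanders (Alekhnovich and Razborov, 2001). Here we must also bound the change in the fixed point caused by one entry. We show that a perturbation grows by a factor of at most $6a$ per round in $\ell_1$, while it contracts rapidly in $\ell_2$.

## 4 Amplification Bounds

**Plain Subsampling.** Since $e^\varepsilon-1\le2\varepsilon$ for $\varepsilon\le1$, Theorem 2 gives
$$N^*\le\big\lceil n\max\{2\varepsilon/\varepsilon',\ \delta/\delta'\}\big\rceil. \tag{3}$$
Balle et al. (2018) show that Theorem 2 is a tight analysis of the subsampled mechanism. That does not exclude a different mechanism making better use of the same samples, which is the possibility addressed in Section 5.

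**Trimmed Subsampling.** Let $r=\lceil4\log(3/\delta')/\varepsilon'\rceil$, and let $w_0,\dots,w_r$ be probabilities with $w_j$ proportional to $e^{\varepsilon'j/4}$. With $f_R$ and $\lambda$ as in Lemma 3, define
$$\mu_j(y|S)=\min_{|R|\le j}e^{\lambda|R|}f_R(y|S),\qquad q(y|S)=\sum_{j=0}^r w_j\,\mu_j(y|S).$$
The mechanism $B$ outputs $y$ with probability proportional to $q(y|S)$.

**Theorem 7.** *Let $A$ be $(\varepsilon,\delta)$-DP on $X^n$ with $0<n\delta\le1/400$, and let $\varepsilon',\delta'\in(0,1]$. For some*
$$N=O\!\left(\frac{e^\varepsilon n}{\varepsilon'}\left(1+\frac{\log(1/\delta')}{\log(1/(n\delta))}\right)\right),$$
*the mechanism $B$ is $(\varepsilon',\delta')$-DP on $X^N$. Moreover, for every distribution $D$,*
$$\mathsf{TV}(B(D^N),A(D^n))\le2\sqrt{n\delta}+e^{-n/4}.$$

Compared with Bun et al. (2023), this saves a factor of at least $n$ and approximately preserves the whole output distribution. Like their transformation, it is not computationally efficient in general. Penalized minima of output densities were used by Borgs et al. (2018) to extend private algorithms. Examining a random number of deletions is an idea from privacy wrappers (Ghazi et al., 2023; Linder et al., 2025). The role of Lemma 3 is to control the minimum over exponentially many sets $R$ without a union bound.

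## 5 Lower Bounds

All statements in this section assume (1). Each gives a task that depends only on $(n,\varepsilon,\delta)$ and is solved with probability $0.9$ by an $(\varepsilon,\delta)$-DP mechanism on $n$ samples. We write $N$ for the sample size of any $(\varepsilon',\delta')$-DP mechanism solving that task with probability $2/3$.

The cost of reducing $\varepsilon$ follows from a standard two-point argument.

**Lemma 8.** *There is such a task with $N\ge n\varepsilon/(240\varepsilon')$.*

Majority decoding gives the cost of a large reduction in $\delta$.

**Theorem 9.** *There is such a task for which, with a universal constant $c>0$,*
$$\max\{N,n\}\ge\frac{c\,n}{\varepsilon'L}\log\left(1+\frac{\varepsilon'\delta}{n\delta'}\right).$$

Stable decoding shows that small reductions are expensive too.

**Theorem 10.** *If $n\ge\Lambda^C/\varepsilon$, there is such a task for which*
$$\max\{N,n\}\ge\frac{n}{\Lambda^{O(1)}}\min\left\{\frac{\delta}{\delta'},\frac1{\varepsilon'}\right\}.$$

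Together with Section 4, these results give Theorem 1.

## 6 Conclusions

We have determined the worst-case sample cost of strengthening approximate differential privacy for $\varepsilon\le1$. Plain subsampling is essentially optimal until its overhead reaches $1/\varepsilon'$. Beyond that point trimming is optimal, and the original value of $\varepsilon$ no longer helps.

We do not know whether the factor $\Lambda^{O(1)}$ in the intermediate range can be removed. It would also be interesting to know whether the same jump occurs in distribution-free PAC learning, and when trimming can be implemented efficiently.

## A Proofs from Section 3

**Proof of Lemma 3.** We drop $S$ from the notation and write $I+i$ for $I\cup\{i\}$, where $i\notin I$.

The inputs passed to $A$ under $I$ and under $I+i$ can be coupled to differ in at most one position. If $|I|<n$, record $i$ takes the place of one padding record. If $|I|\ge n$, draw the tuple from $I+i$ and, if it contains $i$, replace $i$ by a uniform undrawn element of $I$. Joint convexity then gives $D_{e^\varepsilon}(\nu_{I+i}\|\nu_I)\le\delta$. Hence
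$$\xi(y)=\sum_{i=1}^N\sum_{I\not\ni i}\omega(I+i)\,[\nu_{I+i}(y)-e^\varepsilon\nu_I(y)]_+$$
satisfies $\sum_y\xi(y)\le N\gamma\delta=2n\delta$.

Fix $y$ and $R$, and consider the polynomial $g(\theta)=\sum_I\omega(I)\nu_I(y)\theta^{|I\cap R|}$. It has $g(0)=f_R(y)$ and $g(1)=f_\emptyset(y)$. Since $\omega(I+i)=\frac{\gamma}{1-\gamma}\omega(I)$, for $\theta\in[0,1]$ we get
$$g'(\theta)=\sum_{i\in R}\sum_{I\not\ni i}\omega(I+i)\,\nu_{I+i}(y)\,\theta^{|I\cap R|}\le\lambda|R|\,g(\theta)+\xi(y).$$
The derivative of $e^{-\lambda|R|\theta}g(\theta)$ is therefore at most $\xi(y)$. Integrating over $[0,1]$ proves the lemma. ∎

**Proof of Lemma 4.** Put $p(j)=\Pr[j+\mathrm{Lap}(1/\varepsilon)\le t/2]$ for $j<t$, and $p(j)=0$ for $j\ge t$. The mechanism $A$ draws a bit with mean $p(\mathrm{dist}(S,\mathcal G))$. It outputs $A_0(S)$ if the bit is one, and a failure symbol otherwise. Accuracy follows from $1-p(0)=\frac12e^{-\varepsilon t/2}\le\delta$.

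The bit is $(\varepsilon,\delta/2)$-DP. When both distances are below $t$, this is the guarantee of the Laplace mechanism. At the boundary we have $p(t-1)-p(t)=\frac12e^{-\varepsilon(t/2-1)}\le\delta/2$.

Let $S\simeq S'$, and consider the hybrid that uses the bit of $S$ but runs $A_0(S')$. It is within total variation $\delta/2$ of $A(S)$, because the bit can be one only if $\mathrm{dist}(S,\mathcal G)<t$. The hybrid and $A(S')$ apply the same post-processing to the bits of $S$ and $S'$. Thus $A$ is $(\varepsilon,\delta)$-DP. ∎

**Proof of Lemma 5.** Extra samples can be ignored, so assume $N\ge m$. Call the mechanism $B$, put $r=6Nd/m$, and suppose for contradiction that
$$e^{\varepsilon'r}<1+\frac{\varepsilon'}{2H\delta'} .$$
Draw $\ell$ uniformly from $[M]^H$, where $M=\lceil15(H+1/\delta')\rceil$.

The number of records whose type lies in $V_h$ is binomial with mean at most $r/6$. By the Chernoff bound it exceeds $r$ with probability at most $2^{-r}\le1/(10H)$. So with probability at least $0.9$ over the types, every label appears in at most $r$ records.

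Fix such a sequence of types. Let $S^h$ be obtained from $S$ by resetting label $h$ to $1$ wherever it appears. Then $S^h$ is independent of $\ell_h$, so $B(S^h)=(h,\ell_h)$ with probability at most $1/M$. Apply (2) to $S$ and $S^h$, average over $\ell$, and sum over $h$. The overall success probability is at most
$$\frac1{10}+\frac{He^{\varepsilon'r}}{M}+H\delta'\,\frac{e^{\varepsilon'r}-1}{\varepsilon'}<\frac1{10}+\frac1{15}+\frac12=\frac23 ,$$
a contradiction. ∎

**Proof of Lemma 6.**

*Step 1: the sets.* We choose the sets so that
$$\Big|\bigcup_{h\in J}V_h\Big|\ge(d-a)|J|\qquad\text{whenever }|J|\le s. \tag{4}$$
Take independent uniform $d$-subsets. For a fixed $J$ of size $j\le s$, reveal their $dj$ elements one at a time. Given the past, each element repeats an earlier one with probability at most $(s-1)d/(m-d)\le sd/m$. The probability of at least $aj$ repeats is thus at most
$$\binom{dj}{aj}\left(\frac{sd}{m}\right)^{aj}\le\left(\frac{e\Delta sd}{m}\right)^{aj}\le e^{-aj}.$$
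Since $\sum_{j\ge1}H^je^{-aj}<1$, some choice satisfies (4). Counting repeats also shows that, for $|J|\le s$ and every $F\subseteq[m]$,
$$\sum_{h\in J}|V_h\cap F|\le|F|+a|J|. \tag{5}$$

*Step 2: the decoder.* Let $\varphi$ be the continuous function that equals $0$ on $[0,\frac14]$, equals $1$ on $[\frac12,1]$, and has $\log(\varphi+1/H)$ affine in between. The slope there is $4\log(H+1)\le a$, so $\log(\varphi+1/H)$ is $a$-Lipschitz. Let $\chi(u)=\min\{1,[u/\Delta-1]_+\}$.

Given a table $U$ and a vector $x\in[0,1]^m$ of distrust levels, define
$$z_h(x)=\min_{b\in\mathbb N}\frac1d\sum_{v\in V_h}\max\{x_v,\mathbb 1[U_{v,h}\ne b]\},\qquad \eta_h(x)=\varphi(z_h(x)),$$
$$\Psi(x)_v=\chi\Big(\sum_{h:\,v\in V_h}\eta_h(x)\Big).$$
Here a blank differs from every label. These maps are continuous and nondecreasing in $x$. Hence the iterates of $\Psi$ starting from $0$ increase to its least fixed point, which we call $x^0$.

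Let $\mathrm{Dec}(U;x)$ pick $h$ uniformly from $[H]$ and fail with probability $\eta_h(x)$. Otherwise it returns $(h,b)$, where $b$ attains the minimum in $z_h(x)$. If $\eta_h(x)<1$ then $z_h(x)<\frac12$, so $b$ is the unique strict majority value of $U_{v,h}$ over $v\in V_h$. Define $\mathrm{Dec}(U)=\mathrm{Dec}(U;x^0)$. On the table of a labelling we have $x^0=0$ and every $\eta_h(x^0)=0$, which proves (i).

*Step 3: a common comparison point.* For (ii), let $x\vee e_i$ denote $x$ with coordinate $i$ set to $1$. Define $\Psi^*(x)=\Psi(x\vee e_i)\vee e_i$, and let $x^*$ be its least fixed point. When coordinate $i$ equals $1$, the sums defining $z_h$ do not depend on $U_i$. Therefore $x^*$ and $\mathrm{Dec}(\cdot\,;x^*)$ are the same for $U$ and $U'$.

Since $\Psi^*\ge\Psi$, we have $x^*\ge x^0$. The decoders $\mathrm{Dec}(U;x^0)$ and $\mathrm{Dec}(U;x^*)$ differ only in their failure probabilities. By the triangle inequality and the symmetry between $U$ and $U'$, it suffices to prove
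$$\sum_h\big(\eta_h(x^*)-\eta_h(x^0)\big)\le12(6a)^k. \tag{6}$$

*Step 4: the fixed point is sparse.* Suppose $F=T\cup\operatorname{supp}(x)$ has size at most $2s$, and let $J(x)=\{h:\eta_h(x)>0\}$. Taking $b$ to be the true label shows that $|V_h\cap F|>d/4$ for every $h\in J(x)$. By (5) and $a\le d/8$, every subset of $J(x)$ of size at most $s$ has size at most $16s/d<s$. Hence $|J(x)|\le16s/d$.

It follows that at most $d|J(x)|/\Delta\le s$ coordinates of $\Psi(x)$ are positive. As $i\in T$, the condition $|T\cup\operatorname{supp}(x)|\le2s$ is preserved by $\Psi^*$. It holds at $0$, so it holds at the increasing limit $x^*$. In particular $J^*=J(x^*)$ has size at most $s$.

Let $W=\{v:x^0_v<x^*_v\}$, so that $|W|\le2s$, and put $\tilde\eta_h=\eta_h(x^0)+1/H\le2$. Every $v\in W$ has $\Psi(x^0)_v=x^0_v<1$, and hence
$$\sum_{h:\,v\in V_h}\tilde\eta_h\le2\Delta+1\le3\Delta. \tag{7}$$

*Step 5: two operator norms.* For $u\in\mathbb R^W$, extended by zero to $[m]$, write $u(V_h)=\sum_{v\in V_h}u_v$. Define an operator $Q$ on $\mathbb R^W$ by
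$$(Qu)_v=\frac{2a}{d\Delta}\sum_{h\in J^*:\,v\in V_h}\tilde\eta_h\,u(V_h).$$
Its matrix is symmetric, positive semidefinite and entrywise nonnegative. By (7) its column sums are at most $6a$, so $\|Q\|_{1\to1}\le6a$.

By (4) and Hall's theorem, there are disjoint sets $P_h\subseteq V_h$ of size $d-a$, one for each $h\in J^*$. Splitting $V_h$ into $P_h$ and its $a$ remaining elements, Cauchy–Schwarz gives
$$u(V_h)^2\le2d\sum_{v\in P_h}u_v^2+2a\sum_{v\in V_h}u_v^2 .$$
Using disjointness and (7), we obtain
$$\sum_{h\in J^*}\tilde\eta_h\,u(V_h)^2\le(4d+6a\Delta)\|u\|_2^2=10d\|u\|_2^2 .$$
Thus $\|Q\|_{2\to2}\le20a/\Delta\le\kappa$, where $\kappa=\frac12s^{-1/k}$.

*Step 6: propagating the perturbation.* Set $x^1=x^0\vee e_i$ and $x^{j+1}=\Psi^*(x^j)$ for $j\ge1$. This sequence is nondecreasing and bounded by $x^*$. Its limit is a fixed point of $\Psi^*$, so it equals $x^*$. The increments $u^j=x^{j+1}-x^j$ are nonnegative and supported on $W$. We claim that
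$$\|u^j\|_2\le\kappa^j\qquad\text{and}\qquad\|u^j\|_1\le(6a)^j .$$

The claim holds for $j=0$. Assume it holds up to $j$. Then $\|x^{j+1}-x^0\|_2\le2$, so $z_h(x^{j+1})-z_h(x^0)\le2/\sqrt d$. Since $2a/\sqrt d\le2/\sqrt{40}<\log2$, the Lipschitz property of $\log(\varphi+1/H)$ gives $\eta_h(x^{j+1})+1/H\le2\tilde\eta_h$. We also have $z_h(x^{j+1})-z_h(x^j)\le u^j(V_h)/d$. Applying the Lipschitz property again gives
$$\eta_h(x^{j+1})-\eta_h(x^j)\le\frac{2a}{d}\,\tilde\eta_h\,u^j(V_h). \tag{8}$$
The left side vanishes for $h\notin J^*$.

Now $u^{j+1}_i=0$, and $u^{j+1}_v=\Psi(x^{j+1})_v-\Psi(x^j)_v$ for $v\ne i$. Because $\chi$ is $(1/\Delta)$-Lipschitz, (8) yields $0\le u^{j+1}\le Qu^j$ coordinatewise on $W$. Step 5 completes the induction.

Finally, sum (8) over $h$ and $j$, using (7) and $d=a\Delta$. We use the $\ell_1$ bound for $j<k$, and the $\ell_2$ bound together with $|W|\le 2s$ for $j\ge k$:
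$$\sum_h\big(\eta_h(x^*)-\eta_h(x^0)\big)\le6\sum_{j\ge0}\|u^j\|_1\le6\Big(\sum_{j<k}(6a)^j+\sqrt{2s}\sum_{j\ge k}\kappa^j\Big)\le6\big((6a)^k+2\big).$$
This implies (6). ∎

## B Proofs from Section 4

**Proof of Theorem 7.** Take
$$N=\left\lceil4e^\varepsilon n\max\left\{\frac4{\varepsilon'},\frac{2r}{\log(1/(n\delta))}\right\}\right\rceil ,$$
which has the stated order. Then $\gamma\le\frac12$ and $\lambda\le4e^\varepsilon n/N$. Hence $\lambda\le\varepsilon'/4$ and $e^{\lambda r}\le(n\delta)^{-1/2}$.

*Accuracy.* Taking $R=\emptyset$ shows $\mu_j\le f_\emptyset$, and Lemma 3 shows $\mu_j\ge f_\emptyset-e^{\lambda r}\xi$. The normalizer $Z(S)=\sum_yq(y|S)$ therefore satisfies
$$0.9\le1-2\sqrt{n\delta}\le Z(S)\le1 .$$
Both $B(S)$ and $f_\emptyset(\cdot|S)$ dominate $q(\cdot|S)$, so their total variation distance is at most $2\sqrt{n\delta}$. If $S\sim D^N$ and $|I|\ge n$, the input passed to $A$ has law $D^n$. By the Chernoff bound, $|I|<n$ with probability at most $e^{-n/4}$.

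*Privacy.* Let $S$ and $S'$ differ at position $i$. For every $R$,
$$f_{R\cup\{i\}}(y|S)=f_{R\cup\{i\}}(y|S')\le f_R(y|S').$$
Choosing $R$ to attain $\mu_{j-1}(y|S')$ gives $\mu_j(y|S)\le e^\lambda\mu_{j-1}(y|S')$ for $j\ge1$. Since $w_j=e^{\varepsilon'/4}w_{j-1}$, every event $E$ satisfies
$$q(E|S)\le e^{\varepsilon'/2}q(E|S')+w_0,\qquad w_0\le e^{-\varepsilon'r/4}\le\delta'/3 .$$
Exchanging $S$ and $S'$ and taking $E=Y$ gives $Z(S')\le e^{\varepsilon'/2}Z(S)+w_0$. Substituting $q(E|S')=Z(S')\Pr[B(S')\in E]$, we obtain
$$\Pr[B(S)\in E]\le e^{\varepsilon'}\Pr[B(S')\in E]+\frac{(1+\sqrt e)\,w_0}{Z(S)}\le e^{\varepsilon'}\Pr[B(S')\in E]+\delta' .$$
∎

## C Proofs from Section 5

Under (1) we have $1/\varepsilon\le n\le e^{L/2}$. Both $n$ and $L$ exceed any fixed constant once $C$ is large enough.

**Proof of Lemma 8.** For $b\in\{-1,1\}$, let a record equal $b$ with probability $p=40/(\varepsilon n)$ and $0$ otherwise. The task is to output $b$.

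The sign of the sum of the records plus $\mathrm{Lap}(2/\varepsilon)$ is $\varepsilon$-DP. It errs only if fewer than $20/\varepsilon$ records are nonzero or the noise has magnitude at least $20/\varepsilon$. This has probability at most $e^{-5}+e^{-10}<0.1$.

For an $(\varepsilon',\delta')$-DP mechanism, changing one record moves the output by at most $\varepsilon'+\delta'\le2\varepsilon'$ in total variation. Samples of size $N$ for the two values of $b$ can be coupled to differ in $Np$ positions on average. Success with probability $2/3$ therefore requires $2\varepsilon'Np\ge1/3$. ∎

**Proof of Theorem 9.** Put $m=\lfloor n/8\rfloor$, $H=\lceil2m/\delta\rceil$ and $d=\lceil8\log(4H)\rceil$. Then $d=O(L)$ and $2H\le n/\delta$. By (1) we also have $2t\le m/8$.

Let each $V_h$ consist of $d$ independent uniform types. Say that $T\subseteq[m]$ *spoils* $h$ if at least half of the elements of $V_h$, counted with multiplicity, lie in $T$. If $|T|\le m/4$, Hoeffding's inequality bounds the probability of this by $e^{-d/8}$. The probability that some such $T$ spoils $m$ indices is at most $2^mH^me^{-dm/8}<1$. Fix multisets for which this does not happen.

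Let $\mathcal G$ consist of the datasets that are consistent with one labelling and miss at most $m/8$ types. A sample from $D_\ell^n$ misses at most $me^{-8}$ types in expectation, so it lies in $\mathcal G$ with probability at least $0.99$. Let $A_0$ pick $h$ uniformly and output $(h,b)$, where $b$ is the strict majority value of $U_{v,h}$ over $v\in V_h$. If there is no such label, $A_0$ fails.

Suppose $S\simeq S'$ and $S$ is at distance less than $t$ from some $G\in\mathcal G$. Let $T$ contain the types missing from $G$ and all entries changed along a path $G\to S\to S'$ of length at most $t$. Then $|T|\le m/8+2t\le m/4$. For every $h$ not spoiled by $T$, both datasets return the label that $h$ has in the labelling underlying $G$. Hence
$$\mathsf{TV}(A_0(S),A_0(S'))\le m/H\le\delta/2 .$$
For the same reason, $A_0$ errs with probability at most $\delta/2$ on a sample that lies in $\mathcal G$.

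Lemma 4 now gives an $(\varepsilon,\delta)$-DP mechanism that succeeds with probability at least $0.99-2\delta\ge0.9$. Since $d\ge\log_2(10H)$, Lemma 5 gives the lower bound. ∎

**Proof of Theorem 10.** We apply Lemma 6 with
$$a=\lceil8L\rceil,\quad s=2t,\quad k=\left\lceil\sqrt{\frac{\log s}{\log L}}\right\rceil,\quad H=\left\lceil\frac{96(6a)^k}{\delta}\right\rceil,\quad m=\left\lfloor\frac{n}{\log(100n)}\right\rfloor .$$

We first check its hypotheses. Since $\log s=\log(1/\varepsilon)+O(\log L)=O(L)$, we have $k\log(6a)=O(\sqrt{L\log L})$. For large $L$ this gives $H+1\le\delta^{-2}$, and so $a\ge4\log(H+1)$. Next, both $k\log(6a)$ and $(\log s)/k$ are
$$O\big(\log L+\sqrt{\log s\,\log L}\big)=O(\log\Lambda).$$
Hence $\delta H$, $\Delta$, $d$, $\varepsilon s$ and $n/m$ are all at most $\Lambda^{O(1)}$. The condition $m\ge e^2sd\Delta$ then follows from $n\ge\Lambda^C/\varepsilon$.

Let $\mathcal G$ consist of the datasets that are consistent with one labelling and contain every type. A sample lies in $\mathcal G$ with probability at least $1-me^{-n/m}\ge0.99$. Let $A_0$ apply $\mathrm{Dec}$ to the table. By Lemma 6(i), it is always correct on a sample in $\mathcal G$.

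Suppose $S\simeq S'$ and $\mathrm{dist}(S,\mathcal G)<t$. As in the previous proof, both tables agree with the table of one labelling outside a set $T$ of size at most $2t=s$. They differ in at most two entries, and these lie in $T$. Applying Lemma 6(ii) twice gives
$$\mathsf{TV}(A_0(S),A_0(S'))\le48(6a)^k/H\le\delta/2 .$$
Lemma 4 yields an $(\varepsilon,\delta)$-DP mechanism that succeeds with probability at least $0.9$.

Finally, $d\ge\log_2(10H)$. Lemma 5 and the inequality $\log(1+u)\ge\frac12\min\{u,1\}$ give
$$\max\{N,n\}\ge\frac{m}{12d}\min\left\{\frac1{2H\delta'},\frac1{\varepsilon'}\right\}\ge\frac{n}{\Lambda^{O(1)}}\min\left\{\frac\delta{\delta'},\frac1{\varepsilon'}\right\}.$$
∎

**Proof of Theorem 1.** Under (1) we have $n\delta\le1/n$ and $\log(1/(n\delta))\ge L/2$. Theorem 7 therefore uses $O(nL'/(\varepsilon'L))$ samples and keeps the success probability above $2/3$. Together with (3), this proves (a).

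Lemma 8 gives $N^*\ge n\varepsilon/(240\varepsilon')\ge n/240$. In particular $\max\{N^*,n\}\le240N^*$, so Theorems 9 and 10 give lower bounds on $N^*$ itself. There are three cases.

- If $\delta'\ge\delta\varepsilon'/\varepsilon$, then $K\le\varepsilon/\varepsilon'$, and Lemma 8 gives $N^*=\Omega(nK)$.
- If $\delta'\le\delta^2$, then $\varepsilon'\delta/n\ge\delta^{3/2}\ge(\delta')^{3/4}$. The logarithm in Theorem 9 is thus at least $L'/4$, and $N^*=\Omega(nL'/(\varepsilon'L))=\Omega(nK)$.
- Otherwise $\delta/\delta'>\varepsilon/\varepsilon'$ and $L'<2L$, so $K\le2\min\{\delta/\delta',1/\varepsilon'\}$. When $n\ge\Lambda^C/\varepsilon$, Theorem 10 gives $N^*\ge nK/\Lambda^{O(1)}$.

The first two cases prove (b), and all three together prove (c). ∎
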